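# Flexible Accuracy Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible accuracy, introduced by Bansal, Chunduru, Data and Prabhakaran, accepts a differentially private answer if it is the exact answer for a distorted input: an $\alpha$ fraction of the records may be dropped, and the others moved by at most $\beta$. Their mechanism provides this guarantee for every statistic, but it needs a number of records exponential in the dimension $d$.

We remove this exponential dependence for a broad class of learning and optimization problems. From about $(1/\alpha)^{O(1/\beta^2)}\sqrt d/\epsilon$ records, we privately release a single synthetic dataset. Any linear model fitted to it with a convex loss is the *exact global optimum* for a distortion of the real data. The regularizer and the constraints on the model are arbitrary, and need not be convex. The same holds for linear, semidefinite and integer programs whose constraints are the records. We prove a matching lower bound: for constant $\alpha$, the sample complexity is $2^{\Theta(1/\beta^2)}\sqrt d/\epsilon$.

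For one convex program fixed in advance, the optimal dependence on $\beta$ falls to $2^{\Theta(1/\beta)}$. For the maximum-margin separator, we give an efficient mechanism that drops $\tilde O(\sqrt d/(\epsilon\beta^4))$ records.

## 1 Introduction

A curator who publishes a differentially private (DP) synthetic dataset would like analysts to use it as they would use the real data. The usual accuracy guarantees support this only in part. They say that averages are approximately preserved. They say little about the variables selected by a sparse regression, or about the solution of an integer program, since these can change completely under a tiny perturbation.

Bansal, Chunduru, Data and Prabhakaran [BCDP21] proposed *flexible accuracy*, which charges the error to the input. Their mechanism rounds the records to a grid and subtracts a random amount from the count of each cell. The output is then a distortion of the input, so every statistic computed from it is exact for a distorted input [BCDP21, Theorem 6]. They name maximum-margin separators and neural networks as applications.

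**Motivating the problem.** These applications are high-dimensional, and a grid of resolution $\beta$ in the unit ball of $\mathbb R^d$ has $(1/\beta)^{\Theta(d)}$ cells. Unless the dataset is exponentially large, every record may be alone in its cell, and then all records are dropped. A better partition does not help: with fewer than $2^{\Omega(d)}$ records, no private mechanism can guarantee even one output point close to a record (Theorem 6(c)).

In high dimension, then, the synthetic points must in general be far from all the real ones. We ask whether models fitted to them can nevertheless be exact for a small distortion of the real data.

### 1.1 Our Contributions

- *Definitions:* We define a *surrogate* of a dataset (Definition 3). A transfer theorem (Theorem 1) shows that a surrogate gives flexibly accurate answers for all functions of $m$-dimensional projections and all convex fits. It does the same for the loss and gradient of every network with $m$ units in its first layer.

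- *Mechanisms:* We release a surrogate from a number of records proportional to $\sqrt d$ (Theorem 2). For a single problem known in advance, we give mechanisms that drop a number of records growing at most polylogarithmically with the size of the dataset (Theorems 3 and 4).

- *Lower bounds:* We show that the sample complexity of the surrogate mechanism is optimal, up to the constant in the exponent and logarithmic factors (Theorem 5). We also give lower bounds for single problems (Theorem 6).

The table lists the number of records needed for constant $\alpha$ and large $d$, omitting logarithmic factors.

| Released object | Upper bound | Lower bound |
|---|---|---|
| An arbitrary statistic | $(1/\beta)^{O(d)}/\epsilon$ [BCDP21] | $2^{\Omega(d)}$ |
| One synthetic dataset for all convex fits | $2^{O(1/\beta^2)}\sqrt d/\epsilon$ | $2^{\Omega(1/\beta^2)}\sqrt d/\epsilon$ |
| The solution of one convex program | $2^{O(1/\beta)}d/\epsilon$ | $2^{\Omega(1/\beta)}$ |
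| The maximum-margin separator | $\sqrt d/(\epsilon\beta^4)$ | $\sqrt d/\epsilon$ |

### 1.2 Why Distant Points Can Give Exact Answers

Suppose that a group of records is thin in every direction, meaning that in each direction most of them project close to their mean. The records may still be far from that mean: orthonormal vectors are an example. Replace the group by copies of its mean, and let $\theta$ be the best linear model for the result.

Now move the real records slightly, dropping a few, so that they all have the same inner product with $\theta$ and their mean is unchanged. The loss of $\theta$ on the moved records equals its loss on the copies. By Jensen's inequality, every other model has at least as much loss on the moved records as on the copies. So $\theta$ is exactly optimal for the moved records.

To split the data privately into thin groups, we use the fact that a dataset, reweighted around the mode of its Gaussian kernel density estimate, is sub-Gaussian in all directions.

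> **Informal result.** For fixed $\alpha$ and $\beta$, one private synthetic dataset built from $\tilde O(\sqrt d/\epsilon)$ records gives an exact solution to every convex fit. Each solution is exact for a dataset obtained by dropping an $\alpha$ fraction of the real records and moving the rest by at most $\beta$.

The distortion depends on the fit, as the definition in [BCDP21] permits. No condition number, margin or smoothness assumption appears.

### 1.3 Related Work and Paper Organization

**Related work.** Mechanisms for general functions under deletions were given in [FDY22, LRSS25] for real outputs and in [AAS26] for vector outputs. They return a point in the convex hull of the values on large subsets of the data. That point need not be a value of the function.

Private algorithms for linear programs [HRRU14, KMMST25] and large-margin halfspaces [NUZ20] satisfy most of the constraints, but do not guarantee exact optimality. Objective perturbation [CMS11] exactly solves a perturbed version of one smooth, strongly convex problem. The synthetic data of [BLR08] approximately preserves halfspace counts up to a margin.

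The closest construction to ours is that of Boedihardjo, Strohmer and Vershynin [BSV24]. They combine private PCA with replacing groups by their means, and obtain dimension-free approximations of moments. We share these two ingredients. Our guarantee is exactness for a distorted input, which requires every released group to be thin in every direction.

Decomposing a measure by exponential tilts is an established idea [Aus20, Eld20]. The stability of a mean under deletions is the resilience property of [SCV18]. Our $\sqrt d$ lower bounds use fingerprinting [BUV14, DSSUV15], in a form close to [SU17]. The last step in the proof of Theorem 3 is the known bound on the margin of threshold functions [FSSS03].

**Paper organization.** Section 2 defines surrogates, and Section 3 states the transfer theorem. Sections 4 and 5 present the mechanisms and the lower bounds. Section 6 contains the proofs.

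## 2 Distortions and Surrogates

A dataset $\mathbf x$ is a finite multiset in $\mathbb R^d$. Input records lie in the Euclidean unit ball. Two datasets are neighbors if one is obtained from the other by removing a record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf x)\in S]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\in S]+\delta$ for all neighbors $\mathbf x,\mathbf x'$ and all events $S$.

A mechanism may be tuned to a public size $n$, but must be private on inputs of every size. Throughout, $\epsilon\in(0,1]$ and $\alpha,\beta,\gamma,\delta\in(0,1/2]$. The letters $c$ and $C$ in bounds denote absolute constants, and $P_W$ is the orthogonal projection onto $W$.

**Definition 1 (Distortion).** A dataset $\mathbf x'$ is a *$(k,\beta)$-distortion* of $\mathbf x$ if it is obtained by dropping at most $k$ records and moving each remaining record by at most $\beta$.

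Suppose that, with probability $1-\gamma$, a mechanism outputs $f(\mathbf x')$ for an $(\alpha|\mathbf x|,\beta)$-distortion $\mathbf x'$. In the notation of [BCDP21], it is then $(\alpha+\eta\beta,0,\gamma)$-accurate for $f$ with respect to $\partial^\eta_{\mathrm{drmv}}$.

**Definition 2 (Spread).** Let $W$ be a subspace. A dataset $\mathbf x'$ is a *$W$-spread* of $\mathbf z$ if it can be partitioned into groups such that $P_W$ is constant on each group, and replacing every point by the mean of its group gives $\mathbf z$.

**Definition 3 (Surrogate).** Let $m\ge1$. A dataset $\mathbf z$ is an *$(\alpha,\beta,m)$-surrogate* of $\mathbf x$ if, for every subspace $W$ of dimension at most $m$, some $(\alpha|\mathbf x|,\beta)$-distortion $\mathbf x'$ of $\mathbf x$ is a $W$-spread of $\mathbf z$. It is a *weak* surrogate if we require only that $P_W\mathbf x'=P_W\mathbf z$ as multisets.

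## 3 A Transfer Theorem

**Definition 4 (Convex fit).** A *convex fit of rank $m$* consists of an arbitrary totally ordered set $\Theta$, an arbitrary function $R:\Theta\to\mathbb R$, and losses $\ell_\theta:\mathbb R^d\to\mathbb R\cup\{\infty\}$. Each $\ell_\theta$ is convex as a function of the record, and depends on at most $m$ linear forms of it. The forms may vary with $\theta$. Put
$$L_{\mathbf x}(\theta)=R(\theta)+\sum_{x\in\mathbf x}\ell_\theta(x).$$
The *solution* $f(\mathbf x)$ is $\bot$ if $L_{\mathbf x}\equiv\infty$. Otherwise it is the first minimizer of $L_{\mathbf x}$, when that exists.

**Examples.** The following have rank one.

1. *Classification.* A record is a feature vector multiplied by its label, and $\ell_\theta(x)=\phi(\langle\theta,x\rangle)$. This covers logistic regression and hard-margin and soft-margin separators.
2. *Regression.* A record is a pair $(a,b)$, and $\ell_\theta(a,b)=\phi(\langle\theta,a\rangle-b)$. This covers least squares and quantile regression, including with a Lasso penalty or a best-subset constraint.
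3. *Constrained optimization.* A record $(a,b)$ has loss $0$ if $\langle a,\theta\rangle\le b$ and loss $\infty$ otherwise. This covers linear, semidefinite and integer programs.

**Theorem 1 (Transfer).** *Let $\mathbf z$ be an $(\alpha,\beta,m)$-surrogate of $\mathbf x$. Each of the following has the same value on $\mathbf z$ as on some $(\alpha|\mathbf x|,\beta)$-distortion of $\mathbf x$:*

*(a) any function of an $m$-dimensional projection of the data;*

*(b) the solution of any convex fit of rank $m$, provided it exists on $\mathbf z$;*

*(c) the value and the gradient of $\sum_x\phi(\theta,Ax)$ at any given $(\theta,A)$, where $A\in\mathbb R^{m\times d}$ and $\phi$ is differentiable.*

*Conversely, any $\mathbf z$ satisfying (b) is a weak $(\alpha,\beta,m)$-surrogate of $\mathbf x$.*

The analyst may choose the statistic after seeing $\mathbf z$. By (c), a network that reads $m$ linear forms and is trained to stationarity on $\mathbf z$ is exactly stationary for a distortion of $\mathbf x$.

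## 4 Mechanisms That Avoid the Curse of Dimensionality

### 4.1 A Private Mechanism for Releasing Surrogates

Set
$$T=\frac{64\,(m+\ln(1/\alpha))}{\beta^2},\qquad \zeta=e^{-2T},\qquad \kappa(x,z)=e^{-T\|x-z\|^2/2}.$$
On the unit ball, $\zeta\le\kappa\le1$. The mechanism gives each record unit weight. It then repeatedly finds a mode of the remaining weight and assigns a share of each record to that mode.

> **Algorithm 1: Mode-Peeling Mechanism**
>
> **Parameter:** $n,m,\alpha,\beta,\epsilon,\delta$; $J=\lceil\ln(8/\alpha)/\zeta\rceil$; $\epsilon_0=\epsilon/(4J)$.
>
> **Input:** A dataset $\mathbf x=\{x_i\}$.
>
> **Output:** A dataset $\mathbf z$.
>
> 1. Release $\hat\Sigma=\sum_ix_ix_i^\top+E$, where the symmetric Gaussian matrix $E$ is calibrated to $(\epsilon/2,\delta)$-DP. Let $V$ be the span of its top $\min\{d,\lceil\zeta^{-3}\rceil\}$ eigenvectors.
> 2. Let $\mathcal N$ be a $1/(2\sqrt T)$-net of the unit ball of $V$, of size at most $(1+4\sqrt T)^{\dim V}$. Set $\omega_i=1$ for all $i$.
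> 3. For $j=1,\dots,J$:
>    - Let $K_j(z)=\sum_i\omega_i\kappa(x_i,z)$. Sample $z_j\in\mathcal N$ with probability proportional to $e^{\epsilon_0K_j(z_j)/2}$.
>    - Set $p_{ij}=\omega_i\kappa(x_i,z_j)$, and then $\omega_i\leftarrow\omega_i-p_{ij}$.
>    - Let $M_j=\sum_ip_{ij}$ and $\hat M_j=M_j+\mathrm{Lap}(1/\epsilon_0)$.
>    - Set $n_j=\lfloor(1-\alpha/2)\hat M_j\rfloor$ if $\hat M_j\ge\zeta^2n$, and $n_j=0$ otherwise.
> 4. Return the dataset with $n_j$ copies of $z_j$ for each $j$.

**Theorem 2.** *Algorithm 1 has the following guarantees.*

- *Privacy: It is $(\epsilon,\delta)$-DP.*
- *Flexible accuracy: On every input of size*
$$n\ \ge\ \exp\!\Big(\frac{C\,(m+\ln(1/\alpha))}{\beta^2}\Big)\cdot\frac{\sqrt{d\ln(2/\delta)}\,\ln(2/\gamma)}{\epsilon},$$
*it outputs an $(\alpha,\beta,m)$-surrogate with probability at least $1-\gamma$.*

For fixed $\beta$ and $m$, this bound is polynomial in $d$ and $1/\alpha$. The running time is polynomial in $n$ and $d$, times a factor doubly exponential in $T$.

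**Remark 1.** Ignoring running time, the failure probability can be made zero, as in [BCDP21]. Run the mechanism with $\delta/2$ in place of $\delta$ and with $\gamma=\delta/8$. If the result on an input $\mathbf x$ of size $n$ is not a surrogate, output $\mathbf x$, which is its own surrogate. Each output distribution changes by at most $\gamma$ in total variation, so the result is $(\epsilon,\delta)$-DP.

### 4.2 Solving One Convex Program

Let $\Theta$ be a nonempty compact convex subset of the unit ball of $\mathbb R^{d-1}$. Let $R$ be continuous and strictly convex on $\Theta$; no quantitative bound is assumed. Read a record $(a,b)$ as the constraint $\langle a,\theta\rangle\le b$. Let $f_R(\mathbf x)$ be the minimizer of $R$ under these constraints, or $\bot$ if they are infeasible.

**Theorem 3.** *For every such $\Theta$ and $R$, there is an $(\epsilon,0)$-DP mechanism with the following guarantee. On inputs of any size, with probability at least $1-\gamma$, it outputs $f_R(\mathbf x')$ for a $(k,\beta)$-distortion $\mathbf x'$, where*
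$$k=2^{O(1/\beta)}\,\frac{d+\ln(1/\gamma)}{\epsilon}.$$

We do not claim that this mechanism is efficient.

### 4.3 Computing the Maximum-Margin Separator

Let each record be a feature vector multiplied by its label. Let $f_{\mathrm{sep}}(\mathbf x)$ be the point $p$ of least norm in the convex hull of $\mathbf x$. If $p=0$, no hyperplane through the origin strictly separates the data. Otherwise the maximum-margin separator through the origin has normal $p$ and margin $\|p\|$.

**Theorem 4.** *There are $k=\tilde O(\sqrt d/(\epsilon\beta^4))$ and an $(\epsilon,\delta)$-DP mechanism, running in time $\mathrm{poly}(n,d,1/\beta)$, with the following guarantee. On inputs of size $n>k$, with probability at least $1-\gamma$, it outputs $f_{\mathrm{sep}}(\mathbf x')$ for a $(k,\beta)$-distortion $\mathbf x'$. Here $\tilde O$ hides factors polylogarithmic in $n/(\beta\gamma\delta)$.*

## 5 Lower Bounds

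In this section, $\beta\le c$ and $\delta\le1/(80n)$. Put
$$\Lambda=\frac{m+\max\{0,\ln(\beta^2/\alpha)\}}{\beta^2}.$$

**Theorem 5.** *Let $d\ge C(\Lambda/\beta^4+\ln(1/\epsilon))$. Suppose that an $(\epsilon,\delta)$-DP mechanism outputs a weak $(\alpha,\beta,m)$-surrogate with probability at least $0.9$ on every input of size $n$. Then*
$$n\ge c\,e^{c\Lambda}\sqrt d/\epsilon.$$

This matches Theorem 2 when $\alpha$ is constant and when $\alpha\le\beta^3$. In between, the exponents differ by a factor of at most $O(\ln(1/\beta))$. By the converse in Theorem 1, the bound applies to any synthetic dataset that is flexibly accurate for all convex fits.

The next bounds do not assume that the output is a synthetic dataset. They hold even if all but one of the records may be dropped.

**Theorem 6.** *Suppose that, on every input of size $n$, an $(\epsilon,\delta)$-DP mechanism outputs $f(\mathbf x')$ for an $(n-1,\beta)$-distortion $\mathbf x'$ with probability at least $0.9$.*

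*(a) For $d\ge C/\beta^5$, there are $\Theta$ and $R$ as in Section 4.2 such that $f=f_R$ requires $n\ge2^{\Omega(1/\beta)}$.*

*(b) For $d\ge C\ln(2/\epsilon)$, the choice $f=f_{\mathrm{sep}}$ requires $n\ge c\sqrt d/\epsilon$.*

*(c) If $f$ always returns one of the records, for example one of largest norm, then $n\ge e^{d/8}/4$.*

We do not determine the optimal power of $1/\beta$ in Theorem 4, or the optimal dependence on $d$ in Theorem 3.

## 6 Proofs

We use composition, post-processing, and the following standard facts [DR14, BS16, Ver18].

- Answering $I$ adaptive queries of $\ell_2$-sensitivity $\Delta$ with Gaussian noise of standard deviation $C\Delta\sqrt{I\ln(2/\delta)}/\epsilon$ per coordinate is $(\epsilon,\delta)$-DP.
- The $\epsilon$-DP exponential mechanism, on $N$ candidates with scores of sensitivity one, loses at most $(2/\epsilon)\ln(N/\gamma)$ in score with probability $1-\gamma$.
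- A symmetric $d\times d$ matrix with independent $N(0,s^2)$ entries on and above the diagonal has norm $O(s\sqrt{d+\ln(1/\gamma)})$ with probability $1-\gamma$. Step 1 of Algorithm 1 is the private PCA of [DTTZ14].
- There are $\lceil e^{m/8}\rceil$ unit vectors in $\mathbb R^m$ with pairwise inner products at most $1/2$. There are $N$ unit vectors in dimension $O(\xi^{-2}\ln N)$ with pairwise inner products in $[-\xi,\xi]$.

### 6.1 Proof of Theorem 1 – Transfer

Part (a) holds because a $W$-spread of $\mathbf z$ has the same projection onto $W$ as $\mathbf z$.

For (b), Jensen's inequality in each group gives $L_{\mathbf x'}\ge L_{\mathbf z}$ on all of $\Theta$, for any spread $\mathbf x'$ of $\mathbf z$. This settles the case $f(\mathbf z)=\bot$. Otherwise let $\theta=f(\mathbf z)$, and let $W$ be spanned by the linear forms of $\ell_\theta$. For a $W$-spread $\mathbf x'$ we have $L_{\mathbf x'}(\theta)=L_{\mathbf z}(\theta)$. So $\theta$ minimizes $L_{\mathbf x'}$, and every minimizer of $L_{\mathbf x'}$ also minimizes $L_{\mathbf z}$. Hence $\theta$ is the first minimizer of $L_{\mathbf x'}$.

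For (c), let $W$ be the row space of $A$. Then $Ax$ is constant on each group, so the value and the gradient in $\theta$ agree. The gradient in $A$ is $\sum_x\nabla_2\phi(\theta,Ax)\,x^\top$. Its first factor is constant on each group, so replacing $x$ by the group mean does not change it.

For the converse, fix $W$. Let $\Theta$ be the set of real-valued convex functions $\phi$ on $W$, ordered so that $\phi_0=\|\cdot\|^2$ is first. Put $\ell_\phi(x)=\phi(P_Wx)$ and $R(\phi)=-\sum_{z\in\mathbf z}\phi(P_Wz)$. Then $L_{\mathbf z}\equiv0$, so $f(\mathbf z)=\phi_0$. By (b), $\phi_0$ minimizes $L_{\mathbf x'}$ for some distortion $\mathbf x'$.

If $\psi$ is smooth with compact support, then $\phi_0\pm t\psi$ is convex for small $t>0$. Minimality gives
$$\sum_{x\in\mathbf x'}\psi(P_Wx)=\sum_{z\in\mathbf z}\psi(P_Wz).$$
Since $\psi$ is arbitrary, $P_W\mathbf x'=P_W\mathbf z$. $\Box$

### 6.2 Proof of Theorem 2 – Mode-Peeling Mechanism

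Given nonnegative weights, not all zero, let $K(z)=\sum_i\omega_i\kappa(x_i,z)$. Write $\Pr_z$ and $\mathbb E_z$ for the distribution that picks $x=x_i$ with probability $\omega_i\kappa(x_i,z)/K(z)$.

**Lemma 1.** *Let $z^*$ maximize $K$ over $\mathbb R^d$.*

*(a) We have $z^*=\mathbb E_{z^*}x$, and $K(z)\ge e^{-T\|z-z^*\|^2/2}K(z^*)$ for all $z$.*

*(b) Suppose that $K(z)\ge K(z^*)/2$ and $\dim W\le m$. Then the event $A=\{\|P_W(x-z)\|\le\beta/2\}$ satisfies*
$$\Pr\nolimits_z[A]\ge1-\alpha/8,\qquad \big\|\mathbb E_z[x\mid A]-z\big\|\le\beta/4.$$

*Proof:* Expanding the square in the kernel gives, for all $z$ and $v$,
$$K(z+v/T)=K(z)\,e^{-\|v\|^2/(2T)}\;\mathbb E_z\,e^{\langle v,x-z\rangle}.\tag{1}$$
The first claim of (a) is the equation $\nabla K(z^*)=0$. The second follows from (1) at $z^*$ and Jensen's inequality.

Under the hypothesis of (b), equation (1) gives
$$\mathbb E_z\,e^{\langle v,x-z\rangle}\le2e^{\|v\|^2/(2T)}\quad\text{for all }v.\tag{2}$$
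Take $v=\sqrt{T/2}\,g$ and average over a standard Gaussian vector $g$ in $W$. This yields
$$\mathbb E_z\,e^{T\|P_W(x-z)\|^2/4}\le2^{1+m/2}.$$
By Markov's inequality, $A$ fails with probability at most $2^{1+m/2}e^{-T\beta^2/16}\le\alpha/8$.

Let $u=\mathbb E_z[x\mid A]-z$. Since $\Pr_z[A]\ge1/2$, Jensen's inequality and (2) give $e^{\langle v,u\rangle}\le4e^{\|v\|^2/(2T)}$. Taking $v=Tu$, we get $\|u\|\le2/\sqrt T\le\beta/4$. $\Box$

**Differential privacy.** The matrix $\sum_ix_ix_i^\top$ has Frobenius sensitivity at most one. Given the earlier centers, $\omega_i$ lies in $[0,1]$ and depends only on $x_i$. So $K_j(z)$ and $M_j$ have sensitivity one. Step 3 therefore consists of $2J$ operations, each $\epsilon_0$-DP. Together with Step 1, this gives $(\epsilon,\delta)$-DP.

**Flexible accuracy.** The choice of $T$ implies
$$\zeta\le\min\Big\{\frac\alpha{100},\frac\beta{100},\frac1{16T}\Big\},\qquad J\zeta^2\le\frac\alpha{32},\qquad \ln|\mathcal N|\le\zeta^{-4}.$$
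By hypothesis, $n$ is at least a large constant times $\zeta^{-9}\sqrt{d\ln(2/\delta)}\ln(2/\gamma)/\epsilon$. So with probability $1-\gamma$, the following are all at most $\zeta^3n/2$: the norm $\|E\|$, the loss of each exponential mechanism, and each $|\hat M_j-M_j|$. Assume this event.

Call $j$ *active* if $\hat M_j\ge\zeta^2n$. For active $j$, both $M_j$ and $n_j$ are at least $\zeta^2n/2$, and $\hat M_j\le(1+\zeta)M_j$.

*Few records are lost.* Each round removes at least a $\zeta$ fraction of the remaining weight, so $\sum_jM_j\ge(1-\alpha/8)n$. Every round, active or not, has $n_j\ge(1-\alpha/2)M_j-2\zeta^2n$. Therefore
$$\sum_jn_j\ge(1-\alpha/2)(1-\alpha/8)n-2J\zeta^2n\ge(1-\alpha)n.\tag{3}$$

*Active centers are approximate modes.* Let $\Sigma=\sum_ix_ix_i^\top$, which has trace at most $n$. For a unit vector $v\perp V$, Weyl's inequality gives
$$v^\top\Sigma v\le\lambda_{\dim V+1}(\Sigma)+2\|E\|\le2\zeta^3n.$$
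Let $j$ be active, and let $z^*$ maximize $K_j$. Then $K_j(z^*)\ge M_j\ge\zeta^2n/2$. By Lemma 1(a), $z^*$ lies in the unit ball and
$$\langle v,z^*\rangle^2\le\mathbb E_{z^*}\langle v,x\rangle^2\le\frac{v^\top\Sigma v}{K_j(z^*)}\le4\zeta\le\frac1{4T}.$$
So $z^*$ is within $1/(2\sqrt T)$ of $V$, and within $1/\sqrt T$ of a point of $\mathcal N$. Using Lemma 1(a) again,
$$K_j(z_j)\ge(e^{-1/2}-\zeta)K_j(z^*)\ge K_j(z^*)/2.$$

*Forming the groups.* Fix any subspace $W$ of dimension at most $m$. For active $j$, put
$$q_{ij}=p_{ij}\,\mathbf 1\big[\|P_W(x_i-z_j)\|\le\beta/2\big],\qquad Q_j=\sum_iq_{ij}.$$
By Lemma 1(b), $Q_j\ge(1-\alpha/8)M_j\ge(1+\zeta)n_j$.

Assign the records independently to disjoint sets $G'_j$, placing record $i$ in $G'_j$ with probability $(1+\zeta)n_jq_{ij}/Q_j$. This is possible because these probabilities are at most $p_{ij}$, and $\sum_jp_{ij}\le1$. Let $Y_j=\sum_{i\in G'_j}(x_i-z_j)$. Then $\mathbb E|G'_j|=(1+\zeta)n_j$, and Lemma 1(b) gives $\|\mathbb EY_j\|\le(1+\zeta)n_j\beta/4$. By independence,
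$$\sum_j\Big(\mathrm{Var}\,|G'_j|+\mathbb E\|Y_j-\mathbb EY_j\|^2\Big)\le5n.$$
So for some outcome, every $|G'_j|$ and every $Y_j$ is within $\sqrt{5n}\le\zeta n_j$ of its expectation.

Fix this outcome. Remove at most $2\zeta n_j$ records from $G'_j$ to obtain a set $G_j$ of size exactly $n_j$. Its mean $\bar x_j$ satisfies
$$\|\bar x_j-z_j\|\le(1+\zeta)\beta/4+\zeta+4\zeta\le\beta/2.$$

*The distortion.* Drop the records outside the sets $G_j$. By (3), there are at most $\alpha n$ of them. Move each record $i\in G_j$ to
$$x'_i=z_j+P_{W^\perp}(x_i-\bar x_j).$$
The displacement is $x_i-x_i'=P_W(x_i-z_j)+P_{W^\perp}(\bar x_j-z_j)$, which has norm at most $\beta$. The moved group has size $n_j$, mean $z_j$, and constant projection onto $W$. So $\mathbf x'$ is a $W$-spread of $\mathbf z$. $\Box$

### 6.3 Proof of Theorem 3 – One Convex Program

In this proof and the next, we assume $\beta\le1/10$ and allow moves of size $O(\beta)$. Rescaling $\beta$ then gives the stated results. Both proofs use the following observation.

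**Lemma 2.** *Let $H$ be a hyperplane and $p\in H$. Suppose that some records lie within $\tau$ of $H$, and that their convex hull contains a point $\bar x$ within $\tau$ of $p$. Then they can be moved into $H$, each by at most $2\tau$, so that their convex hull contains $p$.*

*Proof:* Project the records onto $H$, and translate them by $p-P_H\bar x$. $\Box$

**The mechanism.** Write $\hat\theta=(\theta,-1)$, and call $\langle x,\hat\theta\rangle$ the *violation* of the record $x$ at $\theta$. Let
$$\mathcal P=\{(\theta,p):\ \|p\|\le2,\ \theta=f_R(\{p\})\ne\bot,\ \langle p,\hat\theta\rangle=0\}.$$
Fix a $\beta$-net of $\mathcal P$, contained in $\mathcal P$, of size at most $(C/\beta)^{2d}$. The candidate outputs are the first components of the net points, the symbol $\bot$, and the minimizer $\theta_0$ of $R$ on $\Theta$.

Call a candidate *valid* for a dataset if it equals $f_R$ of a $(k,C\beta)$-distortion of that dataset. Its score is the least number of insertions and deletions that make it invalid, capped at
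$$r=\big\lceil C\,(d\ln(1/\beta)+\ln(1/\gamma))/\epsilon\big\rceil.$$
Run the exponential mechanism. The score has sensitivity one, so this is $\epsilon$-DP.

Call a candidate *robust* if it stays valid after any $r$ insertions and deletions. If a robust candidate exists, then with probability $1-\gamma$ the output has positive score, and hence is valid.

**Finding a robust candidate.** Let $\psi$ be a nondecreasing $C^1$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\psi'\le2$. Put $k_0=2r/\beta^2$. For $S\subseteq\mathbf x$ and $v\in[\min R,\max R]$, define
$$\Psi_S(v)=\min_{R(\theta)\le v,\ t\ge-3}\Big[t+\frac1{k_0}\sum_{x\in S}\psi\Big(\frac{\langle x,\hat\theta\rangle-t}{\beta}\Big)\Big].$$
This function is nonincreasing in $v$. It is also continuous, because the sublevel sets of the continuous convex function $R$ vary continuously.

Start with $S_1=\mathbf x$. Stage $j$ has three cases. In each, the distortion drops all inserted records and all records outside $S_j$.

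*Case 1: $\Psi_{S_j}(\min R)\le0$.* A minimizer has $t\in[-3,0]$, so at most $3k_0$ records of $S_j$ have violation at least $\beta$ at $\theta_0$. Drop them, and raise the last coordinate of the others by $\beta$. This shows that $\theta_0$ is robust.

*Case 2: $\Psi_{S_j}(\max R)>0$.* Take $t=-\beta$. At every $\theta$, more than $\beta k_0\ge r$ records have violation above $-\beta$. Lowering all last coordinates by $\beta$ makes the program infeasible, even after $r$ deletions. So $\bot$ is robust.

*Case 3: neither holds.* Let $v_j$ be the least $v$ with $\Psi_{S_j}(v)=0$, and let $(\theta_j,t_j)$ attain the minimum there. Then $t_j\in[-3,0]$. At most $3k_0$ records of $S_j$ have violation at least $t_j+\beta$ at $\theta_j$. Remove them to form $S_{j+1}$. If $t_j<-3\beta$, go to stage $j+1$.

Otherwise we find a robust candidate as follows. For $x\in S_j$, put
$$\lambda_x=\frac1{k_0\beta}\,\psi'\Big(\frac{\langle x,\hat\theta_j\rangle-t_j}{\beta}\Big)\le\frac\beta r.$$
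Stationarity in $t$ gives $\sum_x\lambda_x=1$. The weights are supported on records of $S_{j+1}$ with violation in $[-3\beta,\beta]$. Let $\bar x=\sum_x\lambda_xx$. After any $r$ deletions, the convex hull of the surviving support still comes within $2\beta$ of $\bar x$.

Change the last coordinate of $\bar x$ by at most $3\beta$ to obtain $p$ with $\langle p,\hat\theta_j\rangle=0$. First-order optimality in $\theta$ gives
$$\langle p,\hat\theta\rangle\ge0\quad\text{whenever }R(\theta)\le v_j.\tag{4}$$
There are two possibilities.

- Suppose that $\langle p,\hat\theta\rangle\ge0$ on all of $\Theta$. Translate the surviving records by $O(\beta)$ so that their hull contains $p$, and then lower their last coordinates by $\beta$. The program becomes infeasible, so $\bot$ is robust.

- Suppose that some point of $\Theta$ satisfies the constraint $p$ strictly. If a point with $R(\theta)<R(\theta_j)$ satisfied $p$, moving it slightly towards the strict point would contradict (4). So $(\theta_j,p)\in\mathcal P$. Let $(\theta',p')$ be a net point within $\beta$ of it. Apply Lemma 2 to the surviving support, the point $p'$, and the hyperplane orthogonal to $\hat\theta'$. Raise the last coordinate of the other survivors of $S_{j+1}$ by $2\beta$. The moved constraints are satisfied by $\theta'$ and imply $p'$, so their solution is $\theta'$. Hence $\theta'$ is robust.

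**Bounding the number of stages.** Suppose that $N$ stages end with $t_j<-3\beta$. The sets $S_j$ decrease, so the levels $v_j$ do not increase.

Take $t=-\beta$ in the definition of $\Psi_{S_j}(v_j)=0$. This shows that at each $\theta$ with $R(\theta)\le v_j$, some record of $S_j$ has violation above $-\beta$. By the minimax theorem, a single point $y_j\in\mathrm{conv}(S_j)$ has violation at least $-\beta$ at all such $\theta$. On the other hand, all records of $S_{j+1}$ have violation below $-2\beta$ at $\theta_j$. So for $j<l$,
$$\langle y_j,\hat\theta_l\rangle-\langle y_l,\hat\theta_j\rangle\ge\beta.$$

Hilbert's inequality states that the matrix with entries $1/(l-j)$ off the diagonal, and zero on it, has norm at most $\pi$. Applying it in each coordinate and then using Cauchy–Schwarz,
$$\beta N(\ln N-1)\le\sum_{j<l}\frac{\beta}{l-j}\le\sum_{j\ne l}\frac{\langle y_j,\hat\theta_l\rangle}{l-j}\le\pi\sqrt2\,N.$$
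Thus $N\le N_0:=e^{1+\pi\sqrt2/\beta}$, and $k=r+3k_0(N_0+1)$ suffices. $\Box$

### 6.4 Proof of Theorem 4 – Maximum-Margin Separator

**The mechanism.** Let $\sigma(s)=1/(1+e^{-s})$. We use the bounds $|\sigma''|\le\sigma'\le\sigma$ and $\sigma'(s)\le e^{-|s|}$. Put
$$k_0=\frac k{10},\qquad h=\frac\beta{3\ln(n/\beta)},\qquad L=\frac{30}{h^2}.$$
For $y=(u,t)$ with $\|u\|\le1$ and $t\in\mathbb R$, define
$$\Phi(y)=-t+\frac1{k_0}\sum_i\sigma(s_i),\qquad s_i=\frac{t-\langle u,x_i\rangle}{h}.$$

Start at $y=(0,-2)$. In each step, release $g=\nabla\Phi(y)$ plus Gaussian noise. Let $y^+=(u^+,t^+)$ be the projection of $y-g/L$ onto the domain, and let $\Delta=y^+-y$. If $L\|\Delta\|>\beta$, continue from $y^+$. Otherwise write $-g-L\Delta=(p,0)$ and output $p$. If the mechanism has not stopped after $I=\lceil20L/\beta^2\rceil+1$ steps, output $0$.

**Differential privacy.** The gradient has sensitivity at most $1/(k_0h)$, and we calibrate the noise to $I$ queries. For a suitable
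$$k_0=\tilde O\Big(\frac{\sqrt{dI}}{\epsilon h\beta}\Big)=\tilde O\Big(\frac{\sqrt d}{\epsilon\beta^4}\Big),$$
all noise vectors have norm at most $\beta/4$ with probability $1-\gamma$. Assume this event.

**Termination.** We maintain the invariants $\Phi\le3$ and $t\le2$, which hold initially. They imply $\sum_i\sigma(s_i)\le5k_0$. Hence $\|g\|\le9/h$ and $\|\Delta\|\le0.3h$. Along the step, each $\sigma(s_i)$ grows by a factor of at most $e$, so the Hessian has norm at most $10e/h^2\le L$.

Projection gives $\langle g,\Delta\rangle\le-L\|\Delta\|^2$. So a step that does not stop satisfies
$$\Phi(y^+)\le\Phi(y)-\frac L2\|\Delta\|^2+\frac\beta4\|\Delta\|\le\Phi(y)-\frac{\beta^2}{4L}.$$
If $t^+\in(2,3]$, then $\Phi(y^+)\ge-3+0.9n/k_0>3$, a contradiction. So the invariants persist. Since $\Phi\ge-2$, the mechanism stops within $I$ steps.

**Flexible accuracy.** At the last point $y=(u,t)$, put $\lambda_i=\sigma'(s_i)/(k_0h)$. The vector
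$$-\nabla\Phi(y)=\Big(\sum_i\lambda_ix_i,\ 1-\sum_i\lambda_i\Big)$$
is within $5\beta/4$ of $(p,0)$.

Call a record *tight* if $|\langle u,x_i\rangle-t|\le\beta$. The other records have total weight at most $ne^{-\beta/h}/(k_0h)\le\beta$. So the weighted mean $\bar x$ of the tight records is within $O(\beta)$ of $p$.

If $p=0$, translate all records by $-\bar x$. Their hull then contains $0$, as required.

Otherwise, $p$ is an outward normal to the ball at $u^+$. Thus $\|u^+\|=1$ and $p=\|p\|u^+$. Since $\|u^+-u\|\le\beta$, we have $\|p\|=t+O(\beta)$. Distort the data in three steps.

1. Drop the records with $\langle u,x_i\rangle<t-\beta$. Each has $\sigma(s_i)\ge1/2$, so there are at most $10k_0=k$ of them.
2. Apply Lemma 2 to the tight records, the point $p$, and the hyperplane $\langle u^+,x\rangle=\|p\|$.
3. Move the remaining records by $O(\beta)$ along $u^+$, into the halfspace $\langle u^+,x\rangle\ge\|p\|$.

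The new hull contains $p$ and lies in this halfspace. So $p$ is its point of least norm. $\Box$

### 6.5 Proof of Theorem 5 – Lower Bound for Surrogates

We first show that it is hard to estimate the mean of even one of $N$ populations, when the algorithm may choose which one.

Let $\mu_1,\dots,\mu_N$ be independent and uniform in $[-1/\sqrt q,1/\sqrt q]^q$. Given these, draw $n$ independent pairs $(s_i,y_i)$. The index $s_i$ is uniform in $[N]$, and $y_i\in\{\pm1/\sqrt q\}^q$ has independent coordinates and mean $\mu_{s_i}$.

**Lemma 3.** *Suppose that an $(\epsilon,\delta)$-DP algorithm, with $\delta\le1/(80n)$, reads these pairs and outputs $(s,y)$ with $\|y\|\le1$ and $\mathbb E\langle y,\mu_s\rangle\ge1/20$. Then $n\ge N\sqrt q/(40\epsilon)$.*

*Proof:* Let $n_t$ be the number of pairs with $s_i=t$. By Laplace's rule of succession, the posterior mean of $\mu_t$ is $\sum_{i:s_i=t}y_i/(n_t+2)$. So $\sum_{i:s_i=t}(y_i-\mu_t)$ and $2\mu_t$ have the same posterior mean.

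Put $Z_i=\mathbf 1[s=s_i]\,\langle y,y_i-\mu_{s_i}\rangle\in[-2,2]$. The output is independent of the means given the data, so
$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle y,\mu_s\rangle\ge\frac1{10}.$$

Define $Z'_i$ in the same way, using the output on the dataset without pair $i$. Given the means, that output is independent of $(s_i,y_i)$. Hence $\mathbb EZ'_i=0$ and $\mathbb E|Z'_i|\le1/(N\sqrt q)$. Applying privacy to the positive and negative parts of $Z_i$ gives
$$\mathbb EZ_i\le\sinh(\epsilon)\,\mathbb E|Z'_i|+4\delta\le\frac{2\epsilon}{N\sqrt q}+4\delta.$$
Summing over $i$ proves the lemma. $\Box$

Both $\|\mu_t\|^2$ and $\langle y_i,\mu_{s_i}\rangle$ are averages of $q$ independent terms in $[-1,1]$ with mean $1/3$. By Hoeffding's inequality, except with probability $(n+N)e^{-q/288}$,
$$\|\mu_t\|\le\tfrac34\ \text{ for all }t,\qquad \langle y_i,\mu_{s_i}\rangle\ge\tfrac14\ \text{ for all }i.\tag{5}$$

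**The construction.** We place the populations at the leaves of a tree. Each test below involves only a low-dimensional projection, but together the tests force a synthetic point down to a leaf. Put
$$D=\Big\lfloor\frac1{5\cdot10^4\beta^2}\Big\rfloor,\qquad B=\max\Big\{\lceil e^{m/8}\rceil,\Big\lfloor\frac1{4\alpha D}\Big\rfloor\Big\},\qquad N=B^D,\qquad q=\lceil d/2\rceil.$$
Then $\ln N=\Theta(\Lambda)$. Identify $[N]$ with the strings in $[B]^D$. Choose the following objects in mutually orthogonal subspaces.

- For each level $l\in[D]$, choose unit vectors $u_{l,1},\dots,u_{l,B}$ with pairwise inner products at most $1/2$, in a subspace $U_l$ of dimension $O(\ln B)$. If $B=\lceil e^{m/8}\rceil$, take $\dim U_l=m$.
- In one further subspace, choose a unit vector $e_w$ for each string $w$ of length $0,\dots,D$. Their pairwise inner products have absolute value at most $0.01/(D+1)$.
- Reserve a copy of $\mathbb R^q$ for the vectors $y_i$.

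The first two items need dimension $O(\Lambda/\beta^4)$, so everything fits in $\mathbb R^d$. Encode the pair $(s_i,y_i)$ as
$$x_i=\sum_{l=1}^Du_{l,s_i(l)}+\sum_{w\text{ a prefix of }s_i}e_w+y_i.$$
Since $\|x_i\|^2\le5D$, the points $100\beta x_i$ lie in the unit ball. Run the mechanism on them, and divide its output by $100\beta$ to obtain $\mathbf z$. In these units, moves have length at most $0.01$.

Suppose for contradiction that $n<N\sqrt q/(40\epsilon)$. The assumption on $d$ then makes (5) fail with probability at most $0.01$. So with probability at least $0.89$, both (5) holds and $\mathbf z$ is a weak surrogate. Assume this event. Using one-dimensional subspaces, for every $z\in\mathbf z$ and every vector $v$,
$$|\langle v,z-x_i\rangle|\le0.01\|v\|\quad\text{for some }i.\tag{6}$$

Say that $z$ *shows* the symbol $b$ at level $l$ if $\langle u_{l,b},z\rangle\ge0.99$.

**Claim 1.** *Some $z\in\mathbf z$ shows a symbol at every level.*

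*Proof:* We have $n/2\le|\mathbf z|\le n$. If $B=\lceil e^{m/8}\rceil$, apply the weak surrogate property to each $U_l$. The projection of every synthetic point is within $0.01$ of some $u_{l,b}$, so every point qualifies.

Otherwise $B\le1/(4\alpha D)$. Fix a level $l$. For $b\ne b'$, all records satisfy $\langle u_{l,b}+u_{l,b'},x_i\rangle\le3/2$. By (6), no synthetic point shows two symbols at this level.

Apply the weak surrogate property to the line through $u_{l,b}$. It shows that at least $|\{i:s_i(l)=b\}|-\alpha n$ synthetic points show $b$. Summing over $b$, at most $B\alpha n$ synthetic points show no symbol at level $l$. Over all levels, at most $DB\alpha n\le n/4$ points fail. $\Box$

Fix such a point $z$, and let $s$ be the string that it shows.

**Claim 2.** *We have $\langle\mu_s,z\rangle\ge0.2$.*

*Proof:* The value $\langle e_w,x_i\rangle$ is within $0.01$ of $1$ if $w$ is a prefix of $s_i$, and within $0.01$ of $0$ otherwise. By (6), for every $w$,
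$$\langle e_w,z\rangle\le0.02\quad\text{or}\quad\langle e_w,z\rangle\ge0.98.\tag{7}$$

We show by induction that the second alternative holds for all prefixes of $s$. It holds for the empty string, which is a prefix of every $s_i$. Suppose that it holds for the prefix $w$ of length $l-1$, and let $b=s(l)$. Take
$$v=e_w+u_{l,b}-e_{wb},$$
so that $\|v\|\le2$. For any record, $\langle v,x_i\rangle$ is at most:

- $1.02$, if $w$ is not a prefix of $s_i$;
- $1.52$, if $w$ is a prefix of $s_i$ and $s_i(l)\ne b$;
- $1.02$, if $wb$ is a prefix of $s_i$.

By (6), $\langle v,z\rangle\le1.54$. Hence $\langle e_{wb},z\rangle\ge0.98+0.99-1.54>0.02$. Now (7) raises this to $0.98$, so the error does not accumulate from level to level.

Finally take $v=e_s-\mu_s$. By (5), every record has $\langle v,x_i\rangle\le0.76$, whether or not $s_i=s$. By (6), $\langle v,z\rangle\le0.78$. Since $\langle e_s,z\rangle\ge0.98$, the claim follows. $\Box$

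Let $y'$ be the component of $z$ in $\mathbb R^q$. Applying (6) with $v=y'$ gives $\|y'\|\le1.01$. Output $s$ and $y=y'/\max\{1,\|y'\|\}$. If no synthetic point shows a symbol at every level, output any $s$ and $y=0$.

The encoding acts on each record separately, and the decoding uses only $\mathbf z$. So this algorithm is $(\epsilon,\delta)$-DP. It achieves
$$\mathbb E\langle y,\mu_s\rangle\ge0.89\cdot0.19-0.11>\tfrac1{20},$$
contradicting Lemma 3. $\Box$

### 6.6 Proof of Theorem 6 – Lower Bounds for Single Statistics

Suppose that records have independent uniform types in $[N]$, and that a private algorithm names a type present in its input with probability $0.9$. Comparing with the input without record $i$, it names the type of record $i$ with probability at most $e^\epsilon/N+\delta$. Hence $0.9\le n(e^\epsilon/N+\delta)$, and so
$$n\ge N/4.\tag{8}$$

**Part (a).** Let $D=\lfloor1/(60\beta)\rfloor$ and $N=2^D$. Assign a unit vector to each proper dyadic subinterval of $[N]$, with pairwise inner products at most $0.1/D^2$ in absolute value. This needs dimension $O(D^5)$.

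Let $a_j$ be the sum of the vectors of the $D$ intervals containing $j$. Let $w_l$ be the sum of the vectors of the at most $D$ intervals in the dyadic decomposition of $\{1,\dots,l-1\}$. Divide both by $2\sqrt D$. Then
$$\big|4D\langle a_j,w_l\rangle-\mathbf 1[j<l]\big|\le0.1.$$

Put $\theta_l=(w_l,10^{-l})$ and $\Theta=\mathrm{conv}\{\theta_1,\dots,\theta_N\}$. Let $R(\theta)$ be the last coordinate of $\theta$ plus $10^{-N}\|\theta\|^2$. A record of type $j$ is the constraint $\langle(a_j,0),\theta\rangle\le1/(8D)$. Moving a record changes its violation by at most $\sqrt2\beta\le0.1/(4D)$.

Let $j$ be the least type kept in a distortion. Then $\theta_j$ is feasible. Conversely, write any feasible point as a convex combination of the $\theta_l$. The moved constraint of type $j$ forces weight at least $0.3$ on the indices $l\le j$. So the optimal value lies in $[0.3\cdot10^{-j},\,2\cdot10^{-j}]$. These intervals are disjoint, so the output determines $j$. Now (8) applies.

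**Part (b).** Use the data $y_i$ of Lemma 3 with $N=1$ and $q=d$, and suppose that $n<\sqrt d/(40\epsilon)$. With probability at least $0.89$, (5) holds and the output $p$ is within $\beta\le0.05$ of the convex hull of the data. In that case $y=p/\max\{1,\|p\|\}$ satisfies $\langle y,\mu_1\rangle\ge0.19$. As above, this contradicts Lemma 3.

**Part (c).** Take as types $\lceil e^{d/8}\rceil$ unit vectors at pairwise distance at least one. A point within $\beta<1/2$ of a record determines its type, so (8) applies. $\Box$
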